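# Functional limit laws for the increments of the quantile process; an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the functional law of the logarithm obtained by Viallon (15) for the increments of the normed quantile process, uniformly over bandwidths $h\in[h'_n,h''_n]$. The law is reduced to a statement about a fixed number of consecutive cells of a dyadic histogram, which follows from Bernstein's inequality and Stirling's formula. The proof also shows that the monotonicity assumptions and the additional bandwidth restriction of the original theorem can be dropped.

## 1. Introduction

### *1.1. Motivations*

Stute (13) found the exact almost sure size of the oscillations of the uniform empirical process. Deheuvels and Mason (5) described their shape: once normalized, the increments of the empirical and quantile processes fill out a Strassen set. For empirical processes, Mason (10) extended this law to classes of functions on $\mathbb R^d$, and Varron (14) made it uniform in the bandwidth. Viallon (15) then obtained the almost sure uniform-in-bandwidth law for the normed quantile process. Versions holding in probability were given later by Deheuvels and Ouadah (6).

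The proof in (15) starts from Varron's theorem, which rests on a uniform functional large deviation principle and on a concentration inequality for suprema of empirical processes. To reach the quantile process, it then calls on the Bahadur–Kiefer theorem ((1), (8)), two oscillation theorems ((9), (11)), a law for maximal spacings (4), and a comparison theorem of Csörgő and Révész (3).

Our purpose is to prove Viallon's theorem without any of these results, and without Gaussian approximation. Two observations make this possible. First, after linear interpolation on a dyadic grid, an increment is a linear image of a vector of cell counts of fixed dimension. One vector serves a whole octave of bandwidths, so uniformity in $h$ needs no separate argument. Second, passing to quantiles changes time within a window of width $2h$ by only $o(h)$, and a crude oscillation bound absorbs this change.

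### *1.2. Notation and main Results*

Let $X_1,X_2,\dots$ be independent, with a common continuous distribution function $F$. Write $Q(t):=\inf\{x\in\mathbb R:F(x)\ge t\}$ for $0<t<1$, and let $Q_n$ be the empirical quantile function of $X_1,\dots,X_n$. On the interval $J:=\{x:0<F(x)<1\}$ we assume the following.

(F.1) $F$ is twice continuously differentiable;

(F.2) $f:=F'>0$;

(F.3) $F(1-F)|f'|/f^2\le\gamma$, for some constant $\gamma>0$.

With $q:=Q'=1/(f\circ Q)$, the normed quantile process and its increments are
$$b_n(t):=\frac{\sqrt n\,(Q_n(t)-Q(t))}{q(t)},\qquad \vartheta_n(h,t;s):=b_n(t+hs)-b_n(t),\quad |s|\le1 .$$

Set $\log_2x:=\log\log(x\vee e^e)$ and $e_n:=25n^{-1}\log_2n$. The bandwidth ranges over $\mathcal H_n:=[h'_n,h''_n]$, where the constants $0<h'_n\le h''_n<1$ satisfy, as $n\to\infty$,

(H.A) $\log(1/h''_n)/\log_2n\to\infty$;

(H.B) $nh'_n/\log n\to\infty$.

Let $\|\cdot\|$ be the sup-norm on $[-1,1]$. The Strassen set $\mathbb S_0$ consists of the absolutely continuous $g$ on $[-1,1]$ with $g(0)=0$ and $\int_{-1}^1\dot g^2\le1$. By the Cauchy–Schwarz inequality,
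$$|g(s)-g(s')|\le|s-s'|^{1/2}\qquad\text{for } g\in\mathbb S_0. \tag{1.1}$$

**Theorem 1.1.** *Assume (H.A-B) and (F.1-2-3). Then, almost surely,*
$$\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\ \sup_{h+e_n\le t\le1-h-e_n}\ \inf_{g\in\mathbb S_0}\left\|\frac{\vartheta_n(h,t;\cdot)}{\sqrt{2h\log(1/h)}}-g\right\|=0. \tag{1.2}$$
*If $0\le c_1<c_2\le1$, then, almost surely,*
$$\forall g\in\mathbb S_0,\qquad\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\ \inf_{c_1\le t\le c_2}\left\|\frac{\vartheta_n(h,t;\cdot)}{\sqrt{2h\log(1/h)}}-g\right\|=0. \tag{1.3}$$

Infima over $t$ are restricted to points where the increment is defined. This convention is harmless, since we shall find $t$ in a fixed compact subinterval of $(c_1,c_2)$.

**Remark 1.1.** Theorem 1.1 of (15) has the same conclusions. Its hypotheses include ours, together with monotonicity conditions and a condition (H.4), which asks that
$$\frac{\sqrt n\,h'_n\log(1/h'_n)}{\log n\,\sqrt{\log_2n}}\to\infty\qquad\text{or}\qquad\frac{\sqrt{h''_n\log(1/h''_n)}}{h'_n\log(1/h'_n)}=o\Big(\frac{\sqrt n}{\log n}\Big).$$
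This excludes, for example, $\mathcal H_n=[n^{-3/4},n^{-1/5}]$. Remark 1.1(iii) of (15) suggests that (H.4) is unnecessary, and our proof confirms it.

Section 2 states the result for uniform samples, and Section 3 gives an application. The proofs are in Section 4. The two textbook facts on which they rely are recalled in the Appendix.

## 2. The Uniform Case

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Let $\mathbb U_n$ be the empirical distribution function of the first $n$ of them, and put $\mathbb V_n(t):=\inf\{u\ge0:\mathbb U_n(u)\ge t\}$ for $0\le t\le1$. The observations are almost surely distinct, so that
$$0\le\mathbb U_n(\mathbb V_n(t))-t\le1/n\qquad\text{for }0\le t\le1. \tag{2.1}$$
Set $\beta_n(t):=\sqrt n(\mathbb V_n(t)-t)$ and, for $h\le t\le 1-h$, $\zeta_n(h,t;s):=\beta_n(t+hs)-\beta_n(t)$.

**Theorem 2.1.** *Assume (H.A-B). Then, almost surely,*
$$\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\ \sup_{h\le t\le1-h}\ \inf_{g\in\mathbb S_0}\left\|\frac{\zeta_n(h,t;\cdot)}{\sqrt{2h\log(1/h)}}-g\right\|=0. \tag{2.2}$$
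*If $0\le c_1<c_2\le1$, then, almost surely,*
$$\forall g\in\mathbb S_0,\qquad\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\ \inf_{c_1\le t\le c_2}\left\|\frac{\zeta_n(h,t;\cdot)}{\sqrt{2h\log(1/h)}}-g\right\|=0. \tag{2.3}$$

The proof runs as follows. A single union bound (Lemma 4.1) supplies every upper estimate, beginning with a crude bound on oscillations (Lemma 4.2). Lemma 4.3 shows that normalized vectors of cell counts fill out a Euclidean ball. The remaining steps, interpolation (Proposition 4.1) and inversion (Lemma 4.4), are deterministic.

Several of the devices are classical. Reduction to a Euclidean ball by polygonal approximation goes back to Strassen (12) and Finkelstein (7). Weighted union bounds are standard in model selection (see, e.g., (2)), and Lemma 4.2 is Lévy's dyadic chaining. Poissonization over disjoint windows and inversion through (2.1) are used in (5), and summation over geometric scales in (14).

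## 3. An Application

Consider the oscillation modulus
$$\Omega_n(h):=\sup\{|\beta_n(t)-\beta_n(t')|:\ t,t'\in[0,1],\ |t-t'|\le h\}.$$
The next result is a uniform-in-bandwidth form of a theorem of Mason (9). It contains the bound conjectured in Remark 4.2 of (15), read with the normalizing factor $\sqrt n$.

**Theorem 3.1.** *Under (H.A-B), almost surely,*
$$\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\left|\frac{\Omega_n(h)}{\sqrt{2h\log(1/h)}}-1\right|=0 .$$

## 4. Proofs

Throughout, we write
$$L:=\log(1/h),\qquad r:=\sqrt{2nhL}.$$
The symbols $o$ and $O$ refer to $n\to\infty$ and are uniform over $h\in\mathcal H_n$. *Eventually* means almost surely for all $n$ beyond a random index, which may depend on fixed parameters but not on the bandwidth or the location. The letter $C$ denotes absolute constants.

The assumptions (H.A-B) give
$$\log_2n=o(L),\qquad L=o(nh),\qquad r=o(nh),\qquad\log n=o(r). \tag{4.1}$$
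The first relation is (H.A). The next two hold because $L\le\log n=o(nh)$ for large $n$. For the last one, note that $r^2\ge nh\log n$ if $h\le n^{-1/2}$, and that $r^2\ge\sqrt n$ for large $n$ otherwise.

### *4.1. Proof of Theorem 2.1*

For a bounded Borel function $\varphi$ on $\mathbb R$, set
$$S_n(\varphi):=\sum_{i=1}^n\{\varphi(U_i)-\mathbb E\varphi(U_1)\},\qquad\sigma_\varphi^2:=\int_0^1\varphi^2 .$$
We write $S_n(I)$ when $\varphi$ is the indicator of $I$. The function $A_n(x):=S_n((-\infty,x])$ equals $n(\mathbb U_n(x)-x)$ on $[0,1]$ and vanishes elsewhere. Its oscillation modulus is
$$\omega_n(\delta):=\sup_{|x-y|\le\delta}|A_n(x)-A_n(y)|.$$
The *cells of level $j$* are the intervals $I_{j,i}:=((i-1)2^{-j},i2^{-j}]$, $i\in\mathbb Z$.

**Lemma 4.1.** *Let $\rho>1$. Let $\Phi$ be a countable family of Borel functions with $|\varphi|\le 1$, carrying weights $w(\varphi)\ge0$ such that $\sum_\varphi e^{-w(\varphi)}<\infty$. Then, eventually, for all $\varphi\in\Phi$ at once,*
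$$|S_n(\varphi)|\le\sigma_\varphi\sqrt{2\rho n\,w_n}+w_n,\qquad\text{where } w_n:=w(\varphi)+2\log_2n .$$

**Proof.** Let $k\ge1$, and apply Fact 5.1 with $N=\lfloor\rho^{k+1}\rfloor$ and $w=w(\varphi)+2\log_2(\rho^k)$. For a given $\varphi$, the bound fails at some $n\in[\rho^k,\rho^{k+1})$ with probability at most $2e^{-w(\varphi)}(k\log\rho)^{-2}$. This is summable over $(\varphi,k)$, and the Borel–Cantelli lemma applies. $\square$

**Lemma 4.2.** *Eventually, for all $0<\delta\le1$,*
$$\omega_n(\delta)\le C\sqrt{n\delta\,\{\log(1/\delta)+\log_2n\}}+C\log n. \tag{4.2}$$
*Consequently, for each fixed $\eta>0$, eventually,*
$$\omega_n(\eta h)\le C\sqrt\eta\;r\qquad\text{for all }h\in\mathcal H_n. \tag{4.3}$$

**Proof.** Apply Lemma 4.1, with $\rho=2$, to the cells contained in $(0,1]$. Give weight $j$ to those of level $j$, which is allowed since $\sum2^je^{-j}<\infty$. Define $j_n$ by $\log n\le n2^{-j_n}<2\log n$. For large $n$ and $0\le j\le j_n$, we have $w_n\le2\log n\le2n2^{-j}$. Hence, eventually,
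$$|S_n(I_{j,i})|\le4\sqrt{n2^{-j}(j+2\log_2n)}\qquad\text{for all }0\le j\le j_n\text{ and all }i. \tag{4.4}$$

Let $(x,y]\subset(0,1]$ have length at most $\delta$. Among the cells of level at most $j_n$ that it contains, take the maximal ones. They are disjoint, there are at most two of each level, and their levels satisfy $2^{-j}\le\delta$. Consecutive bounds in (4.4) have ratio at most $\sqrt{3/4}$, so these cells contribute at most the first term of (4.2).

What remains of $(x,y]$ consists of at most two intervals $I'$, each lying in a cell $I\subset(0,1]$ of level $j_n$. For these, $-n|I|\le S_n(I')\le S_n(I)+n|I|$, whence $|S_n(I')|\le10\log n$. This proves (4.2), and (4.3) follows by (4.1). $\square$

We turn to the histogram. Fix an integer $m\ge1$. To each $h\in\mathcal H_n$ attach the level $j$ for which $m\le2^jh<2m$, and set
$$\theta:=2^jh,\qquad\mu:=n2^{-j},\qquad\lambda:=j\log2 .$$
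Then $r=\sqrt{2\mu\theta L}$, while $\lambda=L+\log\theta\sim L$ and $L=o(\mu)$. For $0\le k\le2^j$, *block $k$* consists of the $4m$ cells $I_{j,k+i}$, $-2m<i\le2m$. Its normalized counts form the vector
$$Y_k:=\left(\frac{S_n(I_{j,k+i})}{\sqrt{2\mu L}}\right)_{-2m<i\le2m}\in\mathbb R^{4m}.$$
We write $|\cdot|$ for the Euclidean norm.

**Lemma 4.3.** *Let $0<d_1<d_2<1$. Almost surely,*
$$\limsup_{n\to\infty}\ \sup_{h\in\mathcal H_n}\ \max_{0\le k\le2^j}|Y_k|\le1, \tag{4.5}$$
$$\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\ \sup_{|z|\le1}\ \min_{k:\ d_1\le k2^{-j}\le d_2}|Y_k-z|=0. \tag{4.6}$$

**Proof.** Fix $\rho>1$. Choose a finite set $\mathcal V$ of unit vectors such that $|z|\le\rho\max_{v\in\mathcal V}\langle v,z\rangle$ for all $z\in\mathbb R^{4m}$. Apply Lemma 4.1 to the functions
$$\varphi=\sum_{-2m<i\le 2m}v_i\mathbf 1_{I_{j,k+i}},\qquad v\in\mathcal V,\quad j\ge0,\quad0\le k\le2^j,$$
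with weights $\rho j\log2$. This is allowed since $\sum_j(2^j+1)2^{-\rho j}<\infty$. At the level attached to $h$, we have $n\sigma_\varphi^2\le\mu$ and $w_n=(\rho+o(1))L$. So, eventually, for all $k$ and $v$,
$$\langle v,Y_k\rangle=\frac{S_n(\varphi)}{\sqrt{2\mu L}}\le\frac{\sqrt{2\rho\mu w_n}+w_n}{\sqrt{2\mu L}}=\rho+o(1).$$
Thus $|Y_k|\le\rho^2+o(1)$. Letting $\rho\downarrow1$ along a sequence gives (4.5).

By compactness of the unit ball, it suffices to prove (4.6) for one fixed $z$ with $|z|<1$. Call a block *good* if, for every $i$, the number $\nu$ of points in its cell of index $i$ satisfies
$$\big|\nu-\mu-z_i\sqrt{2\mu\lambda}\big|\le\sqrt\mu . \tag{4.7}$$
If block $k$ is good, then $Y_k=z+o(1)$.

Replace the sample, for the moment, by a Poisson process of intensity $n$ on $(0,1]$. Put $\psi(u):=u\log u-u+1$, so that $\psi(u)\sim(u-1)^2/2$ as $u\to1$. For large $n$, at least $\sqrt\mu$ integers $\nu$ satisfy (4.7), and $\nu/\mu\to1$ uniformly over them. By (5.1), each has Poisson$(\mu)$ probability at least
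$$\frac{\exp\{-\mu\psi(\nu/\mu)\}}{e\sqrt\nu}=\mu^{-1/2}\exp\{-(z_i^2+o(1))\lambda\}.$$
A block inside $(0,1]$ is therefore good with probability $p\ge\exp\{-(|z|^2+o(1))\lambda\}$.

For large $n$, the interval $[d_1,d_2]$ contains $M\ge(d_2-d_1)e^\lambda/(8m)$ disjoint blocks. Their Poisson counts are independent. Since $\log_2n=o(\lambda)$, we have, for large $n$,
$$Mp\ge\exp\{(1-|z|^2+o(1))\lambda\}\ge(\log n)^2 .$$
Returning to the sample through Fact 5.2, we find that none of these blocks is good with probability at most
$$e\sqrt n\,(1-p)^M\le e\sqrt n\,\exp\{-(\log n)^2\}.$$
This event depends on $h$ only through $j$, which takes $O(\log n)$ values. The resulting bound is summable in $n$, and the Borel–Cantelli lemma gives (4.6). $\square$

Interpolation now yields the functional law for the normalized empirical increments
$$\xi_n(h,x;s):=\frac{A_n(x+hs)-A_n(x)}{r},\qquad0\le x\le1,\quad|s|\le1 .$$

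**Proposition 4.1.** *Let $0<d_1<d_2<1$. Almost surely, as $n\to\infty$,*
$$\sup_{h\in\mathcal H_n}\ \sup_{0\le x\le1}\ \inf_{g\in\mathbb S_0}\|\xi_n(h,x;\cdot)-g\|\to0, \tag{4.8}$$
$$\sup_{h\in\mathcal H_n}\ \sup_{g\in\mathbb S_0}\ \inf_{d_1\le x\le d_2}\|\xi_n(h,x;\cdot)-g\|\to0. \tag{4.9}$$

**Proof.** Fix $m$ and keep the notation above. Define a linear map $T$ on $\mathbb R^{4m}$ by
$$Tz(s):=\sqrt\theta\int_0^sz_{\lceil\theta u\rceil}\,du,\qquad|s|\le1 .$$
The squared derivative of $Tz$ has integral at most $|z|^2$. Hence $Tz\in|z|\,\mathbb S_0$ and $\|Tz\|\le|z|$.

Let $\bar A_n$ interpolate $A_n$ linearly between the multiples of $2^{-j}$. Then
$$r\,TY_k(s)=\bar A_n(k2^{-j}+hs)-A_n(k2^{-j}),$$
because both sides vanish at $0$ and have slope $\theta S_n(I_{j,k+\lceil\theta s\rceil})$. We also have $|A_n-\bar A_n|\le\omega_n(2^{-j})$ and $2^{-j}\le h/m$. So, by (4.3), eventually,
$$\|\xi_n(h,x;\cdot)-TY_k\|\le\frac{3\,\omega_n(h/m)}r\le\frac C{\sqrt m}\qquad\text{for }0\le x\le 1,\ k=\lfloor2^jx\rfloor. \tag{4.10}$$
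The distance from $TY_k$ to $\mathbb S_0$ is at most $(|Y_k|-1)^+$. By (4.5), the upper limit in (4.8) is therefore at most $C/\sqrt m$.

Conversely, extend $g\in\mathbb S_0$ continuously by constants outside $[-1,1]$, and put
$$z_i:=\sqrt\theta\,\{g(i/\theta)-g((i-1)/\theta)\}.$$
The Cauchy–Schwarz inequality gives $|z|\le1$. Since $Tz$ interpolates $g$ at the multiples of $1/\theta$, (1.1) gives $\|Tz-g\|\le1/\sqrt m$. By (4.6), there is a point $x=k2^{-j}\in[d_1,d_2]$ with $\|TY_k-Tz\|\le|Y_k-z|=o(1)$, uniformly in $g$. In view of (4.10), the upper limit in (4.9) is also at most $C/\sqrt m$. Now let $m\to\infty$. $\square$

The next lemma carries both halves of the proposition over to quantiles.

**Lemma 4.4.** *Almost surely,*
$$\left\|\frac{\zeta_n(h,t;\cdot)}{\sqrt{2hL}}+\xi_n(h,x;\cdot)\right\|\to0,$$
*uniformly over $h\in\mathcal H_n$, $t\in[h,1-h]$ and $x\in[0,1]$ such that $|\mathbb U_n(x)-t|\le1/n$.*

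**Proof.** Let $|s|\le1$ and $y:=\mathbb V_n(t+hs)$. By (2.1), $|\mathbb U_n(y)-\mathbb U_n(x)-hs|\le2/n$, that is,
$$|n(y-x-hs)+A_n(y)-A_n(x)|\le2. \tag{4.11}$$
In particular, $(x\wedge y,x\vee y]$ contains at most $nh+2$ observations. On the other hand, $\omega_n(2h)=o(nh)$ by (4.3) and (4.1), so every interval $(a,a+2h]\subset[0,1]$ contains at least $(2-o(1))nh$ observations. Hence, eventually, $|y-x|\le2h$. Then (4.11) gives
$$|y-x-hs|\le\frac{2+\omega_n(2h)}n=o(h).$$

Fix $\eta>0$. Eventually, we may thus replace $A_n(y)$ by $A_n(x+hs)$ in (4.11) at a cost of at most $\omega_n(\eta h)$. This yields
$$|n(\mathbb V_n(t+hs)-x-hs)+r\,\xi_n(h,x;s)|\le2+C\sqrt\eta\,r .$$
Using this bound at $s$ and at $0$, and subtracting, we get
$$|\sqrt n\,\zeta_n(h,t;s)+r\,\xi_n(h,x;s)|\le4+2C\sqrt\eta\,r.$$
Divide by $r$, let $n\to\infty$, and then let $\eta\downarrow0$. $\square$

**Remark 4.1.** This is where (H.4) disappears. In Lemma 4.1 of (15), the time change is bounded at the largest bandwidth, and its effect is compared with the normalization at the smallest. Here each bandwidth is compared only with itself.

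We can now prove Theorem 2.1. Note that $\mathbb S_0=-\mathbb S_0$. For (2.2), take $x=\mathbb V_n(t)$ in Lemma 4.4, as (2.1) permits, and use (4.8).

For (2.3), choose $c_1<d_1<d_2<c_2$. Let $x\in[d_1,d_2]$ be a point provided by (4.9) for $-g$, and take $t=\mathbb U_n(x)$. By (4.2), $|t-x|\le\omega_n(1)/n\to0$. So, eventually, $t\in[c_1,c_2]\cap[h,1-h]$, and Lemma 4.4 gives (2.3). $\square$

### *4.2. Proof of Theorem 1.1*

Take $U_i:=F(X_i)$, so that $Q_n=Q\circ\mathbb V_n$ on $(0,1)$, almost surely. We need only a weak form of the comparison theorem of Csörgő and Révész (3). We follow their idea, with Lemmas 4.1 and 4.2 as the only probabilistic input.

**Lemma 4.5.** *Under (F.1-2-3), almost surely,*
$$\sup_{e_n\le t\le1-e_n}\sqrt n\,|b_n(t)-\beta_n(t)|=O(\log n).$$

**Proof.** Let $e_n\le t\le1/2$ and $y:=\mathbb V_n(t)$. We first show that, eventually,
$$t/8\le y\le8t. \tag{4.12}$$
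Apply Lemma 4.1, with $\rho=2$, to the intervals $(0,2^{-j}]$, $j\ge1$, with weights $2\log j$. If $u=2^{-j}\ge t/8$, then $2^j\le n$, so that $w_n\le5\log_2n\le nt/5$. Hence, eventually, for all such $t$ and $u$,
$$|\mathbb U_n(u)-u|\le2\sqrt{ut/5}+t/5 .$$
For the power of two $u\in(t/8,t/4]$, this gives $\mathbb U_n(u)\le(\frac14+\frac1{\sqrt5}+\frac15)t<t$, so $y\ge u$. For the power of two $u\in[4t,8t)$, either $u\ge1$ or $\mathbb U_n(u)\ge(1-\frac1{\sqrt5}-\frac1{20})u>t$, and in both cases $y\le u$. This proves (4.12).

By (2.1), (4.12) and (4.2),
$$n|y-t|\le1+|A_n(y)|\le1+\omega_n(1\wedge8t)\le C\big(\sqrt{nt\log n}+\log n\big).$$
We use this bound when $nt\ge\log n$, and the bound $n|y-t|\le7nt$ otherwise. In both cases,
$$n(y-t)^2\le Ct\log n. \tag{4.13}$$
In particular, $y\le3/4$ eventually.

For $u$ between $t$ and $y$, (F.3) now gives
$$|(\log q)'(u)|=\frac{|f'(Q(u))|}{f^2(Q(u))}\le\frac\gamma{u(1-u)}\le\frac{32\gamma}t .$$
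Therefore $|\log(q(u)/q(t))|\le32\gamma|y-t|/t\le224\gamma$. It follows that $|q(u)/q(t)-1|\le K|y-t|/t$, where $K$ depends only on $\gamma$. By (4.13),
$$\sqrt n\,|b_n(t)-\beta_n(t)|=n\left|\int_t^y\Big(\frac{q(u)}{q(t)}-1\Big)du\right|\le K\,\frac{n(y-t)^2}t\le CK\log n .$$

For $1/2\le t\le1-e_n$, the same argument applies to $1-t$ and $1-y$, with the intervals $(1-2^{-j},1]$ and with $1-\mathbb U_n(1-u)$ in place of $\mathbb U_n(u)$. $\square$

If $h+e_n\le t\le1-h-e_n$, then $t+hs\in[e_n,1-e_n]$ for all $|s|\le1$. By Lemma 4.5 and (4.1), almost surely and uniformly over such $t$ and over $h\in\mathcal H_n$,
$$\frac{\|\vartheta_n(h,t;\cdot)-\zeta_n(h,t;\cdot)\|}{\sqrt{2hL}}=\frac{O(\log n)}r\to0 .$$
Thus (1.2) follows from (2.2). Likewise, (1.3) follows from (2.3), applied to a nondegenerate compact subinterval of $(c_1,c_2)$. $\square$

### *4.3. Proof of Theorem 3.1*

Let $h\le1/2$. Two points of $[0,1]$ at distance at most $h$ can be written as $t+hs$ and $t+hs'$, with $h\le t\le1-h$, $s,s'\in[-1,1]$ and $|s-s'|\le1$. The upper bound therefore follows from (2.2) and (1.1). The lower bound follows from (2.3) with $g(s)=s\vee0$. $\square$

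## 5. Appendix

### *5.1. Useful facts*

The first fact is Bernstein's inequality in maximal form.

**Fact 5.1.** *Let $Z_1,Z_2,\dots$ be independent and centered, with $|Z_i|\le2$ and $\mathbb EZ_i^2\le\sigma^2$. For $N\ge1$ and $w>0$,*
$$\mathbb P\Big(\max_{n\le N}|Z_1+\dots+Z_n|>\sigma\sqrt{2Nw}+w\Big)\le2e^{-w}.$$

Indeed, we may assume $\sigma>0$. Since $\mathbb E|Z_i|^k/k!\le\sigma^2/2$ for $k\ge2$, we have $\mathbb Ee^{\pm aZ_i}\le\exp\{\sigma^2a^2/(2-2a)\}$ for $0<a<1$. It remains to apply Doob's inequality to the submartingales $\exp\{\pm a(Z_1+\dots+Z_n)\}$, with $1/a=1+\sigma\sqrt{N/(2w)}$.

The second fact uses Stirling's bound
$$\nu!\le e\sqrt\nu\,(\nu/e)^\nu,\qquad\nu\ge1. \tag{5.1}$$

**Fact 5.2.** *The probability of an event for the point set $\{U_1,\dots,U_n\}$ is at most $e\sqrt n$ times its probability for a Poisson process of intensity $n$ on $(0,1]$.*

Indeed, the Poisson process conditioned to have $n$ points has the law of the sample. By (5.1), the conditioning event has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$.
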